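# Bins and Random Bits in Online Removable Knapsack

Claude

*Autonomous unpublished manuscript*

**Keywords** online algorithms · competitive analysis · removable knapsack · randomization · adaptive adversary

**Abstract** We study online knapsack with removals under the *max*-objective. Items of arbitrary sizes and profits are packed into $k$ unit bins, they can be neither copied nor moved, and only the most profitable bin counts. Cygan, Jeż and Sgall attained competitive ratio 2 with two bins and asked whether further bins or randomization lead to a smaller ratio. We answer both parts of this question for every $k\ge2$.

Further bins alone do not help: the optimal deterministic ratio is exactly 2, and so is the optimal randomized ratio against an adaptive online adversary. Against an oblivious adversary, however, two bins and a constant number of random bits suffice for ratio $1.965$. In this model we also prove a lower bound of $3/2$ for any number of bins.

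## 1 Introduction

In the *Removable Knapsack* problem of Iwama and Taketomi [9], items arrive one by one, each with a size and a profit. An online algorithm has $k$ bins of capacity 1. It must immediately reject each new item or put it into one bin. It may also remove packed items at any time, but a removed item is lost, and no item can be moved to another bin. Under the *max*-objective, the algorithm gains the profit of its best bin when the input ends. It is therefore compared with an optimal packing of a single knapsack.

The model describes a player who develops several candidate solutions side by side and must commit each indivisible item to one of them. The basic question is how much such hedging is worth. For arbitrary profits, the second bin is worth a great deal, as it brings the deterministic ratio from infinity down to 2 [6,10]. It was not known whether any further bin is worth anything, or whether a randomized algorithm can do better.

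We consider general instances throughout, that is, profits are unrelated to sizes.

### 1.1 Previous and Related Results

#### 1.1.1 Max-objective

Iwama and Taketomi [9] found the optimal deterministic ratios when profits equal sizes: $\phi\approx1.618$ for one bin, and about $1.3815$ for every $k\ge 2$. For general profits and one bin, the deterministic ratio is unbounded [10], whereas a single random bit gives ratio 2 [6,7].

Cygan, Jeż and Sgall [6] studied general profits with several bins. Their deterministic algorithm MULTIGREEDY is 2-competitive with two bins. They proved a matching deterministic lower bound for $k=2$, and a lower bound of $\phi$ for $k\ge3$. For randomized algorithms with $k\ge2$, their bounds are 1 and 2. In their conclusion, they single out the problem of beating 2 by more bins or by randomization. We know of no later progress on it.

Related models suggest that more bins should help. Böckenhauer, Frei and Rossmanith [4] achieve ratio $1+\varepsilon$ with a number of advice bits that depends only on $\varepsilon$. Thus constantly many bins give ratio $1+\varepsilon$ if every bin may receive its own copy of an item. The ratio also tends to 1 if items are kept in one large buffer and the knapsack is filled from it at the end [8].

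#### 1.1.2 Sum-objective

When the profits of all bins are added up, the optimum grows with $k$ as well, and the difficulties are different. Bienkowski, Pacut and Piecuch [3] found the asymptotically optimal ratio for proportional profits without removals. Balogh et al. [1] improved the lower bounds of [6] with removals.

### 1.2 Our Results

We determine, for every $k\ge2$, in which models ratio 2 can be beaten; see Table 1.

- Against an oblivious adversary, there is a $1.965$-competitive algorithm that uses two bins and constantly many random bits (Theorem 1).
- No deterministic algorithm has ratio below 2, whatever the number of bins (Theorem 2). The same holds for randomized algorithms against an adaptive online adversary (Theorem 4). Hence the two-bin MULTIGREEDY is optimal in both models for all $k\ge2$.
- Against an oblivious adversary, no algorithm has ratio below $3/2$, whatever the number of bins (Theorem 3).

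| model | bins | previous lower | previous upper | lower | upper |
|---|---|---|---|---|---|
| deterministic | $k\ge3$ | $\phi$ | 2 | **2** (T2) | 2 |
| adaptive online adversary | $k\ge2$ | $\sqrt\phi$ ($\sqrt2$ for $k=2$) | 2 | **2** (T4) | 2 |
| oblivious adversary | $k\ge2$ | 1 | 2 | **1.5** (T3) | **1.965** (T1) |

**Table 1** Bounds for general instances with removals under the *max*-objective. New bounds are in bold, and T refers to a theorem of this paper. The previous bounds come from [6]. The previous adaptive lower bounds follow from the deterministic ones by the general relation in [2].

The lower bounds hold even for an unlimited supply of bins. Together with [4], they show that the inability to copy items costs a deterministic algorithm with many bins a factor of exactly 2. We do not determine the exact ratio against an oblivious adversary.

Our upper bound uses several known ingredients. Pairing the greedy solution with the best single item is classical and appears in [6,7]. Keeping the smallest item of a class while waiting for a partner is common in this area; see, e.g., [4]. Randomly shifted geometric thresholds are a standard tool [5]. The new point is to obtain the benefit of a correct guess while losing almost nothing to an incorrect one, although each item exists in only one copy. Our lower bounds interleave large and small items, as does the two-bin bound of [6]. They rest on a new invariant that does not depend on the number of bins.

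## 2 Preliminaries

An item $e$ has size $s_e\in(0,1]$ and profit $p_e>0$. It is *small* if $s_e\le1/2$ and *large* otherwise. The *density order* sorts items by non-increasing $p_e/s_e$, with earlier items first in case of ties.

A *selection* $S$ assigns weights in $[0,1]$ to items. Its *members* are the items of positive weight, and $s(S)$ and $p(S)$ denote the weighted total size and profit. We identify a set of items with the selection that gives them weight 1.

The name of an algorithm also denotes its gain. An algorithm is $R$-competitive against an oblivious adversary if $\mathbb E[\mathrm{ALG}]\ge \mathrm{OPT}/R$ on every fixed instance. Since profits can be scaled, our lower bounds remain valid if an additive constant is allowed.

### 2.1 Packing into a growing space

We use two subroutines. Both work in a space whose capacity may grow but never shrinks, and both receive only items that fit into that space alone.

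**Algorithm BEST:** Keep the most profitable item received so far.

**Algorithm GREEDY:** Tentatively add the new item. While the capacity is exceeded, discard the held item that is last in the density order.

**Lemma 1** *Fix a moment in a run of GREEDY, let $c$ be the capacity at that moment, and let $G$ be the final profit. Let $S$ be a selection of items received after that moment. If nothing is discarded after that moment, then $p(S)\le G$. Otherwise, let $f$ be the first in the density order among the items discarded after that moment. Then the items that precede $f$ and are held at the end have total size greater than $c-s_f$, and*
$$p(S)\le G+\frac{p_f}{s_f}\bigl(s(S)+s_f-c\bigr).$$

*Proof* The first claim is clear. For the others, let $P$ be the set of items that precede $f$ and are held at the end. When $f$ was discarded, it was the last item of a set of size greater than $c$. By the choice of $f$, the other items of that set are never discarded, so $s(P)>c-s_f$.

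Let $\delta=p_f/s_f$. Every member of $S$ of density greater than $\delta$ lies in $P$, and all items of $P$ have density at least $\delta$. Hence $p(S)-\delta s(S)\le p(P)-\delta s(P)\le G-\delta(c-s_f)$. □

### 2.2 Random thresholds

Let $U$ be uniform in $[0,1)$, drawn once at the start. For $r>1$, the *$r$-grid* is the set $\{r^{j+U}:j\in\mathbb Z\}$. We write $\lfloor v\rfloor_r$ for its largest point not exceeding $v$.

An interval $(\alpha,\beta]$ with $0<\alpha\le\beta\le r\alpha$ contains at most one grid point. Let $X$ be this point, or 0 if there is none. On this interval $X$ has density $1/(x\ln r)$, so
$$\Pr[X>0]=\frac{\ln(\beta/\alpha)}{\ln r},\qquad \mathbb E[X]=\frac{\beta-\alpha}{\ln r}.\tag{1}$$

## 3 Randomized versus deterministic algorithms

### 3.1 Upper bound

We first show that when MULTIGREEDY falls short of the optimum by $z$, the instance contains an item $a$ of profit at least $z$ and a selection $S$ of profit $z$ that fit together. In the worst case, $z$ is half of the optimum. It therefore suffices to collect, with constant probability, both $a$ and a constant fraction of $S$, provided that a failed attempt still earns about as much as the best single item.

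We split $S$ at the arrival of $a$. Two algorithms aim at the earlier part: they keep a compact *core* of small items and wait for $a$. Two others aim at the later part: they keep a substitute for $a$ and wait for the small items. The final algorithm chooses at random among these four and MULTIGREEDY.

At any time, let

- $h$ be the largest profit of an item seen so far,
- $F$ be the largest profit of a selection of size at most $1/2$ of the small items seen so far, and
- $M=\max\{h,F\}$.

All three can be computed online and never decrease. In the analysis they denote the final values unless we say otherwise.

#### 3.1.1 Instances that are hard for MULTIGREEDY

**Algorithm MULTIGREEDY** [6]**:** Run GREEDY on the small items in one bin, and BEST on the large items in the other.

Let $A$ be its gain, and let $z=\mathrm{OPT}-A$.

**Lemma 2** *We have $A\ge M$. If $z>0$, then there are an item $a$ and a selection $S$ of small items other than $a$ such that*

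1. *$p_a\ge z$ and $p(S)=z$,*
2. *$s(S)\le\min\{1/2,\,1-s_a\}$, and*
3. *$s_a+s_b\le1$ for every member $b$ of $S$.*

*Proof* Apply Lemma 1 to the first bin from the start, with $c=1$. Since $s_f\le1/2$, it gives $A\ge F$. Every small item has profit at most $F$, and the second bin holds the best large item. Thus $A\ge M$.

Let $z>0$. It suffices to find $S$ with $p(S)\ge z$, as its weights can then be scaled down. Fix an optimal solution.

If this solution contains a large item, let $a$ be that item and let $S$ consist of the others. Properties 2 and 3 are immediate. Both $p_a$ and $p(S)$ are at most $M\le A$, and their sum is $A+z$. Hence both are at least $z$.

Otherwise the optimum consists of small items. As $z>0$, GREEDY has discarded something. Let $a$ be the item $f$ of Lemma 1. Applying the lemma to the optimal solution yields $\mathrm{OPT}\le A+p_a$, so $p_a\ge z$.

Form $S$ by taking small items in the density order up to total size $1/2$, the last one possibly fractionally. The small items preceding $a$ have total size greater than $1/2$, so $a$ is not a member. Moreover, $p(S)=F$. Halving the weights of the optimal solution shows that $\mathrm{OPT}\le2F$, whence $z\le 2F-A\le F$. Properties 2 and 3 hold because $a$ is small. □

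#### 3.1.2 Core algorithms

The four new algorithms share the following scheme.

**Phases.** Each algorithm has a non-decreasing *threshold*, computed with the current item included. A *phase* is a maximal sequence of steps with the same threshold. At the start of a phase, before its first item is handled, the more profitable bin becomes the *spare bin*. The other bin is emptied and becomes the *working bin*.

**The working bin.** Part of this bin holds the core. The algorithm maintains a number $\sigma$, the *reserve*, which starts each phase at $\infty$ and never increases within the phase. The size of the core is always at most $\min\{\sigma,1\}$.

The rule that maintains the core declares some items *offered*. An offered item $e$ is *admitted* if $s_e+\sigma\le1$. Admitted items are passed to BEST or GREEDY, which is restarted in each phase and works in the remaining space $1-\sigma$.

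**The spare bin.** Suppose that an item is offered on arrival and is not admitted. If its profit exceeds that of the spare bin, it replaces the whole content of that bin. All other offered items that are not admitted are dropped.

There are two rules for the core.

*Item rule.* Certain items are *eligible*. If an arriving item is eligible and has size less than $\sigma$, it becomes the core and $\sigma$ is set to its size. The previous core, if any, is then offered. Every other arriving item is offered at once.

*Light rule with parameter $\theta$.* An item is *light* if it is small and has profit at most $\theta$. List the light items of the phase in the density order. The core is the longest prefix of this list with profit at most $2\theta$ and size at most 1. The reserve $\sigma$ is the least size of a selection of these items with profit $2\theta$, or $\infty$ if there is none. Items that are not light are offered on arrival.

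The light rule can be implemented online, since an item outside the prefix never re-enters it. The selection defining $\sigma$ is obtained by following the density order, so
$$\text{every prefix of profit at most }2\theta\text{ has size at most }\sigma.\tag{2}$$
In particular, the core respects the reserve. Neither rule moves an item between bins.

**Algorithm LIGHTCORE:** The threshold is $m=\lfloor M\rfloor_{16}$. Use the light rule with $\theta=3m/2$, and pass admitted items to BEST.

**Algorithm ITEMCORE:** With the same $m$ and $\theta$, use the item rule, where the eligible items are the small items of profit greater than $\theta$. Pass admitted items to BEST.

**Algorithms TOPBEST and TOPGREEDY:** The threshold is $T=\lfloor h\rfloor_r$, where $\ln r=1/10$. Use the item rule, where the eligible items are those of profit at least $T$. Pass admitted items to BEST or to GREEDY, respectively.

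**Lemma 3** *Under the light rule, the core is at least as profitable as each light item seen in the phase. If $\sigma\le1$, the core has profit at least $\theta$.*

*Proof* If the core contains all light items of the phase, both claims are clear. Otherwise, let $f$ be the next item of the list. If adding $f$ would raise the profit above $2\theta$, then the core has profit greater than $\theta$, and again both claims hold.

In the remaining case, adding $f$ keeps the profit at most $2\theta$ but raises the size above 1. Then $\sigma>1$ by (2). Moreover, the core has size greater than $1/2$, and its items are at least as dense as any light item outside it. Such an item has size at most $1/2$, so the first claim follows. □

The next lemma limits the damage caused by an unsuitable threshold.

**Lemma 4** *For every value of $U$, both LIGHTCORE and ITEMCORE gain at least $h$.*

*Proof* The profit of the spare bin never decreases, and at a change of phase the better bin becomes the spare one. It thus suffices to show, for every item $e$, that some bin has profit at least $p_e$ at the end of the phase in which $e$ arrived.

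If $e$ is offered on arrival, this is ensured by BEST or by the spare bin. For a light item in LIGHTCORE, it follows from Lemma 3. Finally, suppose that $e$ becomes the core of ITEMCORE. Either it stays there, or it is displaced by another small item. In the latter case it is admitted, because any two small items fit together. □

#### 3.1.3 Analysis

Fix an instance with $z>0$, and scale the profits so that $A=1$. Scaling does not change the distribution of the grids. Take $a$ and $S$ from Lemma 2, so that
$$z\le p_a\le h\le M\le1 .$$
Let $S^-$ and $S^+$ be the parts of $S$ that arrive before and after $a$. Put
$$z^-=p(S^-),\qquad z^+=p(S^+),\qquad d=h-z\ge0 .$$

**Lemma 5**
$$\tfrac12\,\mathbb E[\mathrm{LIGHTCORE}+\mathrm{ITEMCORE}]\ \ge\ z+\frac{3d}{4}+\frac{1}{15}\Bigl(z^--\frac14\Bigr).$$

*Proof* If $z^-\le1/4$, this follows from Lemma 4. Otherwise, run both algorithms with the same $U$, and let $W$ be the event that the 16-grid has a point $m$ in $(1/16,\,z^-/4]$. We claim that on $W$ one of the two algorithms gains at least $p_a+\theta$, where $\theta=3m/2$.

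Since $m\le M\le1<16m$, the point $m$ is the threshold of the last phase. Before this phase, the current value of $F$ was less than $m$. As $s(S^-)\le1/2$, the part of $S^-$ that arrived before the phase has profit less than $m$. The remaining part $S'$ thus satisfies
$$p(S')>z^--m\ge3m=2\theta .$$
In particular, $S'$ is nonempty, so $a$ also arrives in the last phase.

*Case 1: All members of $S'$ are light.* When $a$ arrives, the reserve of LIGHTCORE satisfies $\sigma\le s(S')\le1-s_a$. Since $p_a\ge z^-\ge4m>\theta$, the item $a$ is offered, and it is admitted. From then on, BEST holds profit at least $p_a$, and by Lemma 3 the core holds at least $\theta$.

*Case 2: Some member $b$ of $S'$ has profit greater than $\theta$.* When $a$ arrives, ITEMCORE has a core $y$ with $s_y\le s_b\le1-s_a$. If $a$ does not become the core, it is admitted. If it does, then $y$ is admitted, and the working bin has profit at least $p_a+p_y$ for as long as $a$ remains the core. Should $a$ be displaced later, it is admitted in turn, as both it and the new core are small. Every core has profit greater than $\theta$, so the final profit is at least $p_a+\theta$ in all these situations.

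This proves the claim. By Lemma 4, the sum of the two gains is therefore at least $2h-d+\theta$ on $W$, and at least $2h$ otherwise. By (1), $\Pr[W]\le\ln4/\ln16=1/2$, and the expected average of the gains is at least
$$h-\frac d4+\frac34\cdot\frac{z^-/4-1/16}{\ln16}\;=\;z+\frac{3d}4+\frac{3}{16\ln16}\Bigl(z^--\frac14\Bigr).$$
Finally, $16\ln16<45$. □

**Lemma 6**
$$\tfrac12\,\mathbb E[\mathrm{TOPBEST}+\mathrm{TOPGREEDY}]\ \ge\ 0.95\,z+0.475\,z^+-4.05\,d .$$

*Proof* Run both algorithms with the same $U$. They then have the same cores and admit the same items. Let $T$ be the final threshold. The last phase starts with the first item of profit at least $T$, so each algorithm gains at least $T$ from its core.

Suppose that $T\le z$. Then $a$ arrives in the last phase and is eligible, so $\sigma\le s_a$ once $a$ has been handled. There are two cases.

*Case 1: Some member $b$ of $S^+$ becomes the core.* The displaced core has size at most $s_a\le1-s_b$, so it is admitted. Hence TOPBEST gains at least $2T$.

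*Case 2: No member of $S^+$ becomes the core.* Then all members are offered, and by property 3 of Lemma 2 they are admitted. Apply Lemma 1 from the moment when $a$ has been handled. The capacity at that moment is at least $1-s_a\ge s(S^+)$. So $z^+$ exceeds the final profit of GREEDY by at most the profit of one admitted item, and thus by at most the final profit of BEST.

In both cases, the two gains sum to at least $2T+\min\{T,z^+\}$. Since $T\le h$ and $z^+\le h$, this minimum is at least $Tz^+/h$. For every $U$, the average of the gains is therefore at least
$$T+\frac{z^+}{2h}\,T\cdot\mathbf 1[T\le z].\tag{3}$$

By (1), $\mathbb E[T]=10\,(1-\exp(-0.1))\,h\ge0.95h$ and $\mathbb E\bigl[T\cdot\mathbf 1[T>z]\bigr]\le10d$. Hence the expectation of (3) is at least $0.95h+0.475z^+-5d$. Substituting $h=z+d$ completes the proof. □

**Algorithm MIX:** Run MULTIGREEDY with probability $0.52$, each of LIGHTCORE and ITEMCORE with probability $0.21$, and each of TOPBEST and TOPGREEDY with probability $0.03$.

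**Theorem 1** *MIX uses two bins and is $1.965$-competitive for the max-objective against an oblivious adversary. So is a variant of MIX that uses a constant number of random bits.*

*Proof* If $z=0$, then MULTIGREEDY alone contributes $0.52\,\mathrm{OPT}$. Otherwise, with $A=1$, Lemmas 5 and 6 give
$$
\begin{aligned}
\mathbb E[\mathrm{MIX}]&\ge0.52+0.42\Bigl(z+\frac{3d}4+\frac{z^--1/4}{15}\Bigr)+0.06\,(0.95z+0.475z^+-4.05d)\\
&=0.513+0.477z+0.028z^-+0.0285z^++0.072d\\
&\ge0.513+0.505z\\
&\ge0.509\,(1+z).
\end{aligned}
$$
Here we used $z^-+z^+=z$ and $z\le1$. As $\mathrm{OPT}=1+z$, the ratio is at most $1/0.509<1.9647$.

For the second claim, draw $U$ uniformly from $\{0,1/n,\dots,(n-1)/n\}$, where $n$ is a power of two, and round the five probabilities to multiples of $1/n$. The proofs of Lemmas 5 and 6 average the lower bounds $h+\mathbf 1_W\cdot(\theta-d)/2$ and (3) over $U$. As functions of $U$, both take values in $[0,2]$ and consist of a bounded number of monotone pieces. Their averages thus change by $O(1/n)$, uniformly over all instances with $A=1$. A sufficiently large constant $n$ keeps the ratio below $1.965$. □

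### 3.2 Lower bounds

All our lower bounds use the same sizes. A *ladder* has $N$ rounds. In round $n$, a large item $\ell_n$ arrives, followed by a small item $e_n$. Their sizes are
$$s_{e_n}=2^{\,n-N-2},\qquad s_{\ell_n}=1-\sum_{i<n}s_{e_i}.$$
The small items have total size less than $1/2$, and each is larger than all the earlier ones together. Therefore:

- no two large items fit together;
- $\ell_n$ fits together with all of $e_1,\dots,e_{n-1}$;
- $e_n$ fits with none of $\ell_1,\dots,\ell_n$.

We denote the profit of $e_n$ by $p_n$ and that of $\ell_n$ by $q_n$, and we require $q_1\le q_2\le\dots\le q_N$. Let $t_n=p_1+\dots+p_n$. Let $\mathrm{ALG}_n$ and $\mathrm{OPT}_n$ be the gains after round $n$. Then
$$\mathrm{OPT}_n=\max\{t_n,\ t_{n-1}+q_n\}.\tag{4}$$

Consider any run of an algorithm with any number of bins. Let $x_n$ be the largest total profit of small items in one bin after round $n$. Define the *lead* by
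$$L_n=\max\{0,\ 2x_n-t_n\},\qquad L_0=0 .$$
If $L_n>0$, a unique *leading bin* holds more than half of all small profit issued so far. We call round $n$ *advancing* if $L_n>0$ and the leading bin contains $e_n$. The next lemma says that the lead can grow only when the leading bin has no large item.

**Lemma 7** *In every round, $\mathrm{ALG}_n\le(t_n+L_n)/2+q_n$. Moreover:*

1. *If round $n$ is advancing, then $L_n\le L_{n-1}+p_n$ and*
$$\mathrm{ALG}_n\le\frac{t_n+q_n+|L_n-q_n|}{2}.$$
2. *Otherwise, $L_n\le\max\{0,\ L_{n-1}-p_n\}$.*

*Proof* Each bin holds small profit at most $(t_n+L_n)/2$ and at most one large item. This gives the first bound.

In an advancing round, $x_n\le x_{n-1}+p_n$, so $L_n\le L_{n-1}+p_n$. The leading bin contains $e_n$ and hence no large item, so its profit is $(t_n+L_n)/2$. As items cannot be copied, any other bin holds small profit at most $(t_n-L_n)/2$, to which a large item adds at most $q_n$. The larger of these two bounds is the stated expression.

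If the round is not advancing and $L_n>0$, then the leading bin has gained no small item. Thus $x_n\le x_{n-1}$, and $L_n\le L_{n-1}-p_n$. □

**Theorem 2** *For every $k$, each deterministic $k$-bin algorithm has competitive ratio at least 2 for the max-objective.*

*Proof* Fix a positive integer $Q$, and take the ladder with $N=Q^2$, $p_n=1$ and $q_n=Q$. The lead is an integer, and it grows by at most 1 per round.

Suppose that the lead reaches $Q$, and let $n$ be the first round in which it does. This round is advancing and $L_n=Q$. Hence $\mathrm{ALG}_n\le(n+Q)/2$, whereas $\mathrm{OPT}_n\ge n+Q-1$. We end the instance here.

If the lead never reaches $Q$, then $\mathrm{ALG}_N\le(Q^2+3Q)/2$, whereas $\mathrm{OPT}_N\ge Q^2$.

In both cases the ratio is at least $2-O(1/Q)$. □

A randomized algorithm can hide the round in which its lead passes $Q$. Against it, we let the large items grow in proportion to $t_n$ and average over all rounds.

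**Theorem 3** *For every $k$, each randomized $k$-bin algorithm has competitive ratio at least $3/2$ for the max-objective against an oblivious adversary.*

*Proof* Fix $\varepsilon>0$. Choose the profits so that $t_n=(1+\varepsilon)^n$ and $q_n=t_n/2$ for $n\ge1$. Then $p_n=\varepsilon t_{n-1}$ for $n\ge2$. Put $v_n=L_n/t_n\in[0,1]$. We claim that in every run, and for all $n\ge2$,
$$\frac{\mathrm{ALG}_n}{t_n}\ \le\ 1+\frac{v_n(v_{n-1}-v_n)}{2\varepsilon}\ \le\ 1+\frac{v_{n-1}^2-v_n^2}{4\varepsilon}.\tag{5}$$
The second inequality is equivalent to $(v_{n-1}-v_n)^2\ge0$. For the first, we use Lemma 7.

*Case 1: Round $n$ is advancing.* Then $(1+\varepsilon)v_n\le v_{n-1}+\varepsilon$, that is, $v_{n-1}-v_n\ge-\varepsilon(1-v_n)$. The claim follows since
$$\frac{\mathrm{ALG}_n}{t_n}\le\frac34+\frac{|v_n-1/2|}{2}=1-\frac{\min\{v_n,1-v_n\}}2\le1-\frac{v_n(1-v_n)}2 .$$

*Case 2: Round $n$ is not advancing.* We have $\mathrm{ALG}_n/t_n\le1+v_n/2$, which suffices if $v_n=0$. If $v_n>0$, then $(1+\varepsilon)v_n\le v_{n-1}-\varepsilon$. So $v_{n-1}-v_n\ge\varepsilon$, and the claim follows again.

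Sum (5) over $n=2,\dots,N$ and take expectations. The sum telescopes, so some $n\ge2$ satisfies
$$\frac{\mathbb E[\mathrm{ALG}_n]}{t_n}\le1+\frac1{4\varepsilon(N-1)} .$$
This $n$ does not depend on the random choices, so an oblivious adversary can stop after round $n$. By (4), $\mathrm{OPT}_n/t_n\ge1/(1+\varepsilon)+1/2$. Letting $N\to\infty$ and then $\varepsilon\to0$ proves the theorem. □

No other choice of profits in a ladder gives a better bound for $k\ge2$. Consider the following algorithm. With probability $1/3$, it puts all small items into one bin and gains $t_n$. With probability $2/3$, it uses two bins: $\ell_n$ goes to the one with more small profit and $e_n$ to the other, and older large items are removed. This gains at least $\max\{t_n/2,\ t_{n-1}/2+q_n\}$. By (4), the expected gain is at least $\frac23\mathrm{OPT}_n$. If the input ends with $\ell_n$, the same holds with $t_{n-1}$ in place of $t_n$.

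## 4 The adaptive adversary

An adaptive online adversary [2] sees all past moves of the algorithm. However, it must serve each item itself before seeing how the algorithm serves it. The ratio compares its expected gain $\mathbb E[\mathrm{ADV}]$ with $\mathbb E[\mathrm{ALG}]$. For one bin, this ratio is unbounded [6]. For more bins, Cygan et al. point out that it is not even evident that the ratio is monotone in $k$, because the adversary may profit from the extra bins too. We show that it equals 2 for all $k\ge2$.

The proof of Theorem 2 does not apply directly. The adversary has to choose between $\ell_n$ and $e_n$ before it knows whether it wants to stop. We let it keep $\ell_n$ only when stopping is likely. Then it misses only a constant number of small items in expectation, while in all other rounds a large lead tends to fall.

**Theorem 4** *For every $k$, each randomized $k$-bin algorithm has competitive ratio at least 2 for the max-objective against an adaptive online adversary, even one that uses a single bin.*

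*Proof* We use the ladder with $N=Q^2$, $p_n=1$ and $q_n=Q$. Call round $n$ *critical* if $L_n\ge Q$ and $L_n>L_{n-1}$. By Lemma 7, a critical round is advancing and satisfies
$$2\,\mathrm{ALG}_n\le n+L_n.\tag{6}$$

**The strategy.** In round $n$, the adversary packs $\ell_n$, removing any older large item. After seeing the algorithm's response to $\ell_n$, it computes the conditional probability $\pi_n$, given the history, that the round will be critical.

If $\pi_n\ge1/3$, the round is *marked*, and the adversary rejects $e_n$. Otherwise it removes $\ell_n$ and packs $e_n$. The instance ends after the first round that is both marked and critical, or after round $N$ if there is none.

Let $\tau$ be the last round, and let $K$ be the number of marked rounds. Each marked round ends the instance with conditional probability at least $1/3$, so $\mathbb E[K]\le3$.

**Bounding the lead.** Let $\Phi_n=2^{L_n-Q}$ if none of the first $n$ rounds is both marked and critical, and let $\Phi_n=0$ otherwise. We claim that $\mathbb E[\Phi_n]\le\mathbb E[\Phi_{n-1}]+1$. Condition on the history up to the arrival of $e_n$, assuming that the instance has not ended.

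If $L_{n-1}<Q$, then $\Phi_n\le1$. If $L_{n-1}\ge Q$, then $L_n\ne L_{n-1}$, because a positive lead after round $i$ has the parity of $i$. So either the round is critical and the lead grows by 1, or the lead drops by at least 1. In a marked round, this gives $\Phi_n\le\Phi_{n-1}/2$. In an unmarked round, the conditional expectation of $\Phi_n$ is at most
$$\Bigl(2\pi_n+\frac{1-\pi_n}2\Bigr)\Phi_{n-1}\le\Phi_{n-1}.$$

This proves the claim, and so $\mathbb E[\Phi_n]\le n+1$. Consequently,
$$\mathbb E\bigl[2^{L_{\tau-1}-Q}\bigr]=\mathbb E[\Phi_{\tau-1}]\le\sum_{n=0}^{N-1}\mathbb E[\Phi_n]\le N^2=Q^4 .$$
By Jensen's inequality and $L_\tau\le L_{\tau-1}+1$,
$$\mathbb E[L_\tau]-Q\le1+4\log_2Q.\tag{7}$$

**Comparing the gains.** If round $\tau$ is marked and critical, then $\mathrm{ADV}+K=\tau+Q$, and (6) gives $2\,\mathrm{ALG}\le\mathrm{ADV}+K+L_\tau-Q$. Otherwise $\tau=Q^2$ and $\mathrm{ADV}+K\ge Q^2$, and Lemma 7 gives $2\,\mathrm{ALG}\le Q^2+L_\tau+2Q$. In both cases, $\mathrm{ADV}+K\ge Q$ and
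$$2\,\mathrm{ALG}\le\Bigl(1+\frac3Q\Bigr)(\mathrm{ADV}+K)+L_\tau-Q .$$
Taking expectations and using (7), we obtain $\mathbb E[\mathrm{ADV}]\ge Q-3$ and
$$2\,\mathbb E[\mathrm{ALG}]\le\Bigl(1+\frac3Q\Bigr)\bigl(\mathbb E[\mathrm{ADV}]+3\bigr)+1+4\log_2Q .$$
The theorem follows by letting $Q\to\infty$. □

MULTIGREEDY is deterministic and 2-competitive, so Theorems 2 and 4 are tight for every $k\ge2$.

## 5 Conclusion and open problems

For general instances with removals under the *max*-objective, and for every $k\ge2$, ratio 2 is optimal for deterministic algorithms and against an adaptive adversary. It is not optimal against an oblivious adversary.

The exact ratio in the last model remains open, between $1.5$ and $1.965$. We expect that the upper bound can be improved considerably. MIX treats the items before and after $a$ in separate runs, and it builds its core from scratch in each phase. A better lower bound would need instances other than ladders. It would also be interesting to know whether a third bin helps a randomized algorithm, or whether two bins are as good as any number here too.
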